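# Market-Making with Unknown Execution Intensities

Claude

*Autonomous unpublished manuscript*

*Exploiting price fluctuations to learn at the optimal rate*

**Abstract**

Fernandez-Tapia proposed a stochastic-gradient algorithm for a market-maker who keeps the quotes fixed during each period. His convergence theorem requires a known exponential execution intensity, has no inventory penalty, and gives no rate. We study the same model, with i.i.d. price paths of unknown law and quotes in a compact convex set. The intensities are unknown $C^2$ functions with a known exponential envelope, and the penalty is any known function of polynomial growth. Under a moment condition, our algorithm converges almost surely to the set of global maximizers. Suppose further that the price is diffusive (an integration-by-parts property of Brownian motion and of smooth elliptic diffusions with bounded coefficients) and that the maximizer is unique, interior and non-degenerate. Then the iterates are asymptotically normal and the regret is $(\mathcal R^*+o(1))\log n$, with an explicit constant $\mathcal R^*$ which is locally minimax. Some condition on the price is necessary: for prices on a grid, the local minimax regret is at least of order $\sqrt n$ at a non-degenerate optimum where trades occur.

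**Keywords:** market making, limit order book, stochastic approximation, regret, semiparametric efficiency

## 1 Introduction

A market-making tactic posts a bid and an ask, waits a few seconds, and starts again. Its profit depends on the law of the price and on the *execution intensity*, the rate at which an order is filled as a function of its distance to the price [1]. The price can be watched without trading. The intensity describes how the market responds to the market-maker's own orders, so it is natural to learn it while trading.

Three lines of research are close to this problem.

- *Stochastic approximation.* The main theorem of Fernandez-Tapia [9, Theorem 3] states that a stochastic gradient converges to the optimal quotes when the intensity is $Ae^{-kx}$ and the inventory is marked to market. The recursion uses this formula, and not the fills. No rate is given, and the penalized algorithm is only outlined. For one-sided execution, Laruelle, Lehalle and Pagès [13] prove convergence on a compact interval, with an intensity specified beforehand and a convex cost.
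- *Parametric learning.* Cao, Šiška, Szpruch and Treetanthiploet [5] obtain regret $O(\log^2T)$ in the ergodic Avellaneda–Stoikov model, where the one unknown is the exponent $k$.
- *Nonparametric learning.* Against traders with an unknown distribution of valuations, the regret is of order $T^{2/3}$ when only prices and fills are seen [6], and $\widetilde O(\sqrt T)$ with order-book feedback [14, 18]. The bound of [7] is $\log T$ plus price-exposure terms, in a model where observed prices determine the fills.

In this article we extend the theorem of [9], on a compact set of quotes, to unknown nonparametric intensities and general penalties, with no concavity assumption. For diffusive prices and a unique non-degenerate interior optimum, we also find the optimal regret, including its constant. To our knowledge, this is the first logarithmic regret bound for market-making with a nonparametric unknown intensity. The models of [5, 6, 7, 14, 18] differ from ours. In particular, [5] carries inventory over time, whereas here, as in [9], it is valued at the end of each period.

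### 1.1 The market-maker's problem

To optimize a quote one needs the slope of the intensity, and measuring a slope seems to require posting suboptimal quotes. In dynamic pricing this leads to regret of order $\sqrt n$, even in parametric models [4, 11].

A resting order behaves differently. A bid posted at distance $\delta_b$ is at distance $\delta_b+Y_t$ once the price has moved by $Y_t$. A single quote therefore samples the intensity over a range of distances. When the price is diffusive, an integration by parts moves the derivative from the unknown intensity to the law of the price, and the gradient can be read from suitably weighted fills. The weights depend on the unknown model, so they must be learned too.

### 1.2 On-line learning methods

Several ingredients come from earlier work. Sorting fills by their current distance to the price is used for off-line calibration, for example in [2]. That exogenous variation can replace exploration is known for parametric contextual bandits [3]. Our gradient has the form of the efficient score of an average derivative [16]. It is an orthogonal score in the sense of [8], as used for stochastic gradients in [19], and we combine sample splitting with undersmoothing as in [15]. Estimated gains and logarithmic cost in stochastic approximation appear in [12]. The lower bounds use the van Trees inequality [10] in the manner of [11, 20], and the uninformative prices of [4].

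### 1.3 Outline

Section 2 sets up the model. Section 3 gives the algorithm and the main theorem. Section 4 gives the lower bounds and an example. All proofs are in the Appendix, and none relies on the results of [9].

## 2 Problem setting

### 2.1 Optimization problem

Each period has length one. During period $n$ the reference price moves by $Y^{(n)}_t$, $t\in[0,1]$, from its initial value. The $Y^{(n)}$ are i.i.d. copies of a càdlàg process $Y$ with law $P$. We write $\|Y\|=\sup_t|Y_t|$, $Y^b=Y$ and $Y^a=-Y$. The index $j\in\{a,b\}$ denotes the side (ask or bid), and $(e_a,e_b)$ is the canonical basis of $\mathbb R^2$. We omit the period index when it is clear.

The market-maker posts at distances $d_n=(d_{n,a},d_{n,b})\in D$, where $D\subset\mathbb R^2$ is compact and convex with non-empty interior. Given the price, the fills $N^a,N^b$ are independent Poisson processes with intensities $\Lambda_j(d_{n,j}+Y^j_t)$. We construct them by counting the points under these graphs of unit Poisson measures on $[0,1]\times\mathbb R_+$, independent of each other and of the prices. The payoff is
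$$\Xi_n=\sum_jN^j_1\,(d_{n,j}+Y^j_1)-\Phi(N^b_1-N^a_1),$$
where $\Phi$ is a known inventory penalty.

A *strategy* chooses $d_n$ from past prices, past fill times and an independent randomization. It knows neither $P$ nor $\Lambda=(\Lambda_a,\Lambda_b)$. It knows an envelope $\omega(x)=Be^{K|x|}$, with $B\ge1$ and $K>0$. Let $\mathcal L$ be the set of $C^1$ functions $g\ge0$ on $\mathbb R$ with locally Lipschitz derivative and $g,|g'|,|g''|\le\omega$. This set is compact for local uniform convergence. We always assume:

**(H0)** $\Lambda_a,\Lambda_b\in\mathcal L\cap C^2$. For some $q\ge1$, we have $|\Phi(i)|\le C(1+|i|^q)$ and $\mathbb E[(1+|Y_1|)U+U^q]<\infty$, where $U=\int_0^1e^{K|Y_t|}dt$.

The hypotheses of [9, Theorem 3] imply (H0) with $K=k$.

### 2.2 The one-period problem

Let $\kappa(\lambda_a,\lambda_b)$ be the mean of $\Phi(N_b-N_a)$ for independent Poisson variables with these parameters. It is smooth on $\mathbb R_+^2$. Its derivatives are means of finite differences of $\Phi$, so they grow polynomially. For $g\in\mathcal L^2$ put
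$$\lambda_j=\int_0^1g_j(\delta_j+Y^j_t)\,dt,\qquad\lambda_j'=\int_0^1g_j'(\delta_j+Y^j_t)\,dt,\qquad M_j=\delta_j+Y_1^j-\partial_j\kappa(\lambda).$$
The mean payoff given the price, and its gradient in $\delta$, are
$$\Pi(\delta,Y;g)=\sum_j\lambda_j(\delta_j+Y_1^j)-\kappa(\lambda),\qquad G(\delta,Y;g)=\sum_j(\lambda_j+M_j\lambda_j')\,e_j .$$
The target function and the regret are
$$\pi(\delta)=\mathbb E\,\Pi(\delta,Y;\Lambda),\qquad R_n=\sum_{k\le n}\mathbb E\big[\max_D\pi-\pi(d_k)\big].$$
For the results on rates we add:

**(H1)** $\|Y\|$ has exponential moments of all orders, so that $\pi$ is $C^2$. The maximizer $\delta^*$ of $\pi$ on $D$ is unique and interior, and $H=-\nabla^2\pi(\delta^*)$ is positive definite.

Other local maxima are allowed. By compactness, (H1) gives $\pi(\delta^*)-\pi(\delta)\ge c|\delta-\delta^*|^2$ on $D$.

If $g_j(\delta_j+\cdot)$ is perturbed by a function $u$, the first variation of $G$ is
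$$\mathcal D_j(\delta,Y;g)[u]=\int_0^1\big(T_j\,u(Y^j_t)+M_je_j\,u'(Y^j_t)\big)dt,\qquad T_j=e_j-\sum_i\lambda_i'\,\partial_{ij}\kappa(\lambda)\,e_i .$$
A star denotes evaluation at $(\delta,g)=(\delta^*,\Lambda)$, and $\Lambda_j^*=\Lambda_j(\delta_j^*+\cdot)$.

### 2.3 Relating price and liquidity

Let $\xi$ be uniform on $[0,1]$ and independent of $Y$. The law $\nu$ of $Y_\xi$ is the mean occupation measure of the price. For a measurable functional $F$ of the path and $c\ge0$, let $\|F\|_c$ be the least $C$ such that
$$|F(y)|\le Ce^{c\|y\|},\qquad|F(y)-F(z)|\le Ce^{c(\|y\|\vee\|z\|)}\|y-z\|.$$

**Definition 1.** The law $P$ is *diffusive* if $\|Y\|$ has all exponential moments, $\nu$ has a positive continuous density $\ell$, and there are constants $\alpha$ and $(C_c)_{c\ge0}$ with the following property. Whenever $\|F\|_c<\infty$, there is a function $S_F$ such that, for all $u\in C^1_c(\mathbb R)$,
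$$\mathbb E\Big[F(Y)\int_0^1u'(Y_t)\,dt\Big]=\int u\,S_F\,\ell,\qquad|S_F(x)|\le C_c\|F\|_c\,(1+|x|)\,e^{\alpha c|x|}.\tag{1}$$

**Proposition 1.** *Let $Y_0=0$ and $dY_t=\mu_tdt+\sigma_tdW_t$, with $|\mu_t|\le C$ and $1/C\le\sigma_t\le C$. Then $P$ is diffusive in each of the following cases:*

1. *the process $(\mu,\sigma)$ is independent of $W$;*
2. *$\mu_t=\mu(Y_t)$ and $\sigma_t=\sigma(Y_t)$, with $\mu,\sigma\in C_b^3$.*

*Proof.* See Appendix A.1. □

Let $\nu_j$, $\ell_j$ and $S^j_F$ be the corresponding objects for $Y^j$. Thus $\ell_a(y)=\ell(-y)$ and $S_F^a(y)=-S_F(-y)$. Assume (H1) and that $P$ is diffusive. Since $\|M_j^*\|_c<\infty$ for large $c$, we can define the *weights*
$$s_j(y)=\mathbb E[T_j^*\mid Y^j_\xi=y]+S^j_{M_j^*}(y)\,e_j .$$
They belong to $L^p(\nu_j)$ for every $p<\infty$. By (1) and a cut-off argument,
$$\mathbb E\,\mathcal D_j^*[u]=\int s_j\,u\,\ell_j\tag{2}$$
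for every $C^1$ function $u$ such that $u$ and $u'$ grow at most exponentially. We set
$$\Sigma=\underbrace{\mathbb E[G^*G^{*\top}]}_{\text{unknown price law}}+\underbrace{\sum_j\int s_js_j^\top\Lambda_j^*\,\ell_j}_{\text{unknown intensities}},\qquad\mathcal R^*=\tfrac12\operatorname{tr}(H^{-1}\Sigma).\tag{3}$$

## 3 Learning the optimal quotes

### 3.1 Calibration

The algorithm maintains an iterate $\delta_n\in D$ and posts $d_n=\delta_n$. The exceptions are the *exploratory* periods $n=2^{i^2}$, $i\ge1$, where $d_n$ is drawn uniformly from $D$. There are $O(\sqrt{\log n})$ of these up to time $n$. They serve to cover prices that are not diffusive.

After each period $m=4,8,16,\dots$ we perform three steps, with
$$r=1/\log m,\qquad h=m^{-1/4}/\log m,\qquad\rho=m^{-5/7},\qquad\mathcal W=[-\log m,\log m].$$
Ties are broken measurably.

**Intensities.** Fix a side $j$, and let $X_t=d_{k,j}+Y^j_t$ be the distance of the order to the price during period $k$. For a set $I$ of periods, define the least-squares contrast
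$$\Gamma_I(g)=\sum_{k\in I}\int_0^1\omega(X_t)^{-4}\big(g(X_t)^2dt-2g(X_t)\,dN^j_t\big).$$
Let $\mathcal Jg$ be the piecewise linear interpolant of $g$ on $m^{-1/5}\mathbb Z$, set to zero for $|x|>\log^2m$. Take $I=\{1,\dots,m/2\}$, and call $g\in\mathcal L$ *admissible* if
$$\Gamma_I(\mathcal Jg)\le\min_{f\in\mathcal L}\Gamma_I(\mathcal Jf)+m^{1/5}\log^4m .$$
Let $\hat\Lambda_j$ minimize $\Gamma_{I'}$ over the admissible functions, where $I'$ is the set of exploratory periods in $I$.

**Search region and gain.** Let $\mathsf P_m$ denote the average over the paths $Y^{(k)}$, $m/2<k\le m$. Let $\hat\delta$ maximize $\hat\pi(\delta)=\mathsf P_m\Pi(\delta,Y;\hat\Lambda)$ on $D$. Put $D_m=\{\delta\in D:|\delta-\hat\delta|\le r\}$ and
$$\hat H_{ij}=-r^{-2}\big(\hat\pi(\hat\delta+re_i+re_j)-\hat\pi(\hat\delta+re_i)-\hat\pi(\hat\delta+re_j)+\hat\pi(\hat\delta)\big).$$
If $\hat H$ is singular, replace it by the identity.

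**Weights.** Fix a smooth even probability density $\varphi$ supported in $[-1,1]$, and let $\varphi_y(x)=h^{-1}\varphi((x-y)/h)$. Guided by (2), set
$$\hat\ell_j(y)=\mathsf P_m\int_0^1\varphi_y(Y_t^j)\,dt,\qquad\hat s_j(\delta,y)=\frac{\mathsf P_m\mathcal D_j(\delta,Y;\hat\Lambda)[\varphi_y]}{\hat\ell_j(y)+\rho}\,\mathbf 1_{\mathcal W}(y).$$

### 3.2 Stochastic gradient

For $m<n<2m$, the price and the fills of period $n$ give
$$\hat G_n=G(\delta_n,Y;\hat\Lambda)+\sum_j\int_0^1\hat s_j(\delta_n,Y^j_t)\big(dN_t^j-\hat\Lambda_j(\delta_{n,j}+Y^j_t)\,dt\big).$$
The first term is the local gradient, as in [9], computed from the fitted intensities. The second corrects it using the difference between realized and predicted fills. The points $\delta_1,\dots,\delta_4\in D$ are arbitrary, and
$$\delta_{m+1}=\operatorname{Proj}_{D_m}(\delta_m),\qquad\delta_{n+1}=\operatorname{Proj}_{D_m}\Big(\delta_n+\frac1n\hat H^{-1}\hat G_n\Big)\quad(m<n<2m).\tag{4}$$

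**Theorem 1.** *Assume (H0).*

1. *The distance from $\delta_n$ to $\operatorname{argmax}_D\pi$ tends to zero almost surely, and $R_n=o(n)$.*
2. *If moreover (H1) holds and $P$ is diffusive, then*
$$\sqrt n\,(\delta_n-\delta^*)\xrightarrow{\ \text{law}\ }\mathcal N(0,H^{-1}\Sigma H^{-1}),\qquad\frac{R_n}{\log n}\longrightarrow\mathcal R^*.$$

*Proof.* See Appendix A.2 for the first part, and Appendices A.3 and A.4 for the second. □

## 4 Optimality of the regret

A strategy that happens to post $\delta^*$ has no regret, so a lower bound must involve neighboring models. Let $\phi$ be a bounded, Lipschitz, $P$-centered functional of the path with values in $\mathbb R^2$, and let $\chi_a,\chi_b\in C_c^\infty(\mathbb R;\mathbb R^2)$. For small $\vartheta\in\mathbb R^2$ consider the model
$$P_\vartheta=(1+\vartheta\cdot\phi)P,\qquad\Lambda_j^\vartheta(x)=\Lambda_j(x)\big(1+\vartheta\cdot\chi_j(x-\delta_j^*)\big),\tag{5}$$
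and let $R_n(\vartheta)$ be the regret in it. The strategies below may know the whole family.

### 4.1 Diffusive prices

**Theorem 2.** *Assume (H0), (H1) and that $P$ is diffusive. For every $\varepsilon>0$ there are a family (5) and an open ball $\mathcal B$ centered at $0$ with the following properties.*

1. *Every model $\vartheta\in\mathcal B$ satisfies the same hypotheses, with envelope $2\omega$, and its constant (3) is within $\varepsilon$ of $\mathcal R^*$.*
2. *For every strategy and every non-empty open $\mathcal B'\subset\mathcal B$,*
$$\liminf_{n\to\infty}\ \sup_{\vartheta\in\mathcal B'}\frac{R_n(\vartheta)}{\log n}\ge\mathcal R^*-\varepsilon .$$
3. *For every strategy, $\limsup_nR_n(\vartheta)/\log n\ge\mathcal R^*-\varepsilon$ on a dense subset of $\mathcal B$.*

*Proof.* See Appendix A.5. □

By Theorem 1, algorithm (4) run with envelope $2\omega$ has $\lim_nR_n(\vartheta)/\log n\le\mathcal R^*+\varepsilon$ for every $\vartheta\in\mathcal B$. In this sense its constant is optimal.

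### 4.2 Prices on a grid

The next result shows that diffusivity cannot simply be dropped. The quotes still range over $D$.

**Theorem 3.** *Assume (H0), (H1) and $\mathbb E[\lambda_a^*+\lambda_b^*]>0$. If $Y$ takes its values in a grid $\tau\mathbb Z$, there are a family (5) with $\phi=0$ and a constant $c>0$ such that, for large $n$, every strategy has*
$$\sup_{|\vartheta|\le n^{-1/4}}R_n(\vartheta)\ge c\sqrt n .$$

*Proof.* See Appendix A.5. □

### 4.3 Example: exponential intensities and Brownian case

Let $\Lambda_j(x)=Ae^{-kx}$ and $\Phi(Q)=\gamma Q^2$ with $\gamma\ge0$, and let $\|Y\|$ have all exponential moments. With $x_j=e^{-k\delta_j}$ and $U_j=A\int_0^1e^{-kY_t^j}dt$,
$$\pi=\sum_j\Big(\mathbb E[U_j(Y_1^j-\gamma)]\,x_j-\frac{\mathbb E U_j}{k}\,x_j\log x_j\Big)-\gamma\,\mathbb E(x_bU_b-x_aU_a)^2 .$$
As a function of $x$, this has a negative definite Hessian, tends to $-\infty$ at infinity, and has infinite inward slope on the axes. It therefore has a unique non-degenerate maximizer, and (H1) holds whenever that point is interior to $D$.

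Now take $Y=\sigma W$ and $\gamma=0$, so that $\delta^*=(\psi^*,\psi^*)$. The martingale property gives $s_j(y)=-(\psi^*+y)\frac{\ell'(y)}{\ell(y)}e_j$, and $H=k\,\mathbb E[\lambda_b^*]\,\mathrm{Id}$. Hence
$$\mathcal R^*=\frac{1}{k\,\mathbb E\lambda_b^*}\left(\mathbb E\Big[\lambda_b^{*2}\big(1-k(\psi^*+Y_1)\big)^2\Big]+A\int(\psi^*+y)^2e^{-k(\psi^*+y)}\frac{\ell'(y)^2}{\ell(y)}\,dy\right).$$
The term due to the unknown intensities is a weighted Fisher information of the occupation density.

## 5 Conclusion

When quotes stay fixed while a diffusive price moves, the market-maker's own fills are enough to learn a non-degenerate optimum at the parametric rate, with no parametric model of the liquidity. Our results are asymptotic, and we have not studied the computing cost of the calibration. Natural directions for further work are:

- carrying the inventory from one period to the next;
- allowing dependence between periods;
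- describing the passage from $\sqrt n$ to $\log n$ as the tick size goes to zero.

## A Proof of the main results

The constants $c,C$ may depend on the model and change from line to line. So may $\mathcal E$, which stands for $Ce^{C\|Y\|}$, and $\epsilon_m$, which is a deterministic sequence tending to zero. We take $m$ large. The σ-field $\mathcal F_n$ is generated by the randomization and by the prices and Poisson measures of the first $n$ periods, and $\mathbb E_n=\mathbb E[\,\cdot\mid\mathcal F_n]$.

The symbol $\mathsf P$ integrates over a fresh path, with the calibrated objects frozen. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(m^{-p})$ for every $p$. We write $V_m\preceq v_m$ if, for each $\varepsilon>0$, $V_m\le m^\varepsilon v_m$ w.o.p.

### A.1 Diffusive prices

**Proof of Proposition 1.** The exponential moments are finite because the coefficients are bounded. Fix $F$ with $\|F\|_c\le1$. Let $p_t$ be the density of $Y_t$ and $w_t(x)=p_t(x)\mathbb E[F\mid Y_t=x]$. We show below that they have locally Lipschitz versions with
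$$\frac{e^{-Cx^2/t}}{C\sqrt t}\le p_t(x)\le\frac{Ce^{-x^2/(Ct)}}{\sqrt t},\qquad|w_t'(x)|\le C_ce^{\alpha c|x|}\Big(1+\frac{|x|}t\Big)p_t(x).\tag{6}$$

Granting this, $\ell=\int_0^1p_t\,dt$ is continuous and $\ell(x)\ge e^{-2Cx^2}/(2C)$. With $t_0=1/(4C^2)$,
$$\int_0^{t_0}\frac{|x|}tp_t(x)\,dt\le Ce^{-2Cx^2}\int_0^\infty|x|\,t^{-3/2}e^{-x^2/(2Ct)}dt\le C'\ell(x),$$
because the last integral does not depend on $x\ne0$. The integral over $[t_0,1]$ is at most $|x|\ell(x)/t_0$. Thus $S_F=-\ell^{-1}\int_0^1w_t'\,dt$ satisfies (1).

*Case 1.* The bounds (6) are preserved by averaging, so we may condition on $(\mu,\sigma)$. Then $Y$ is Gaussian, $|\mathbb EY_t|\le Ct$, and $v_t=\operatorname{Var}Y_t$ is comparable to $t$. This gives the bounds on $p_t$, and also $|p_t'|\le C(1+|x|/t)p_t$. The process $\tilde Y=Y-Y_t\,v_{\cdot\wedge t}/v_t$ is independent of $Y_t$, and $\|\tilde Y\|\le2\|Y\|$. Hence $\mathbb E[F\mid Y_t=x]=\mathbb EF(\tilde Y+x\,v_{\cdot\wedge t}/v_t)$. This function and its derivative are bounded by $C_ce^{c|x|}$.

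*Case 2.* Let $\Theta(x)=\int_0^x1/\sigma$. Then $\Theta(Y)$ has unit volatility and drift $\beta=(\mu/\sigma-\sigma'/2)\circ\Theta^{-1}\in C_b^2$. By the Girsanov and Itô formulas, its density with respect to Wiener measure is
$$\mathcal Z(w)=\exp\Big(\int_0^{w_1}\beta-\tfrac12\int_0^1(\beta^2+\beta')(w_u)\,du\Big),$$
and $\log\mathcal Z$ is Lipschitz for $\|\cdot\|$. Let $W^x=W+(\Theta(x)-W_t)(\cdot\wedge t)/t$, and let $n_t$ be the $\mathcal N(0,t)$ density. Then
$$w_t(x)=\Theta'(x)\,n_t(\Theta(x))\,\mathbb E\big[F(\Theta^{-1}\circ W^x)\,\mathcal Z(W^x)\big],$$
and $p_t$ is the case $F=1$. We have $|\log\mathcal Z(W^x)-\int_0^{\Theta(x)}\beta|\le C(1+\|W\|)$. So $p_t(x)$ is comparable to $n_t(\Theta(x))\exp\int_0^{\Theta(x)}\beta$, which gives the bounds on $p_t$. Finally $\|W^x\|\le2\|W\|+C|x|$ and $\|\partial_xW^x\|\le C$. Differentiating the product gives the bound on $w_t'$. □

### A.2 Convergence for a general price

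**Proposition 2.** *Under (H0), w.o.p. $\Lambda_j$ is admissible and*
$$\sum_{k\le m/2}\int\big[\omega^{-4}(\hat\Lambda_j-\Lambda_j)^2\big](d_{k,j}+y)\,\nu_j(dy)\le Cm^{1/5}\log^4m .$$

*Proof.* We omit $j$, and let $\tilde N$ be the compensated fill process. For $0\le g\le2\omega$ put
$$A_k(g)=\int_0^1[\omega^{-4}(g-\Lambda)^2](X_t)\,dt\in[0,4],\qquad Z(g)=\sum_{k\in I}\int_0^1[\omega^{-4}(g-\Lambda)](X_t)\,d\tilde N_t .$$
Let $A=\sum_{I}A_k$ and $\bar A=\sum_I\mathbb E_{k-1}A_k$. The sum in the statement is $\bar A(\hat\Lambda)$, and $\Gamma_I(g)-\Gamma_I(\Lambda)=A(g)-2Z(g)$.

We use the exponential formula for Poisson integrals, together with $e^x-1-x\le x^2$ on $[-1,1]$ and $e^{-x}\le1-x/2$ on $[0,1]$. Conditioning period by period gives
$$\mathbb E\,e^{\pm Z(g)/4-A(g)/16}\le1,\qquad\mathbb E\,e^{\bar A(g)/8-A(g)/4}\le1 .$$
The same formula shows that $\sum_I\int\omega(X_t)^{-3}dN_t\le2m$ w.o.p.

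For $g\in\mathcal L$ we have $0\le\mathcal Jg\le2\omega$, and $\mathcal Jg$ depends on $O(m^{1/5}\log^2m)$ values of $g$. So $\mathcal J\mathcal L$ has a net of accuracy $2\omega/m$ whose cardinality has logarithm $O(x_m)$, where $x_m=m^{1/5}\log^3m$. By Markov's inequality and a union bound, w.o.p.
$$|Z|\le A/4+Cx_m,\qquad\bar A\le2A+Cx_m\tag{7}$$
on the net. Passing to a nearest point of the net changes $A$, $\bar A$ and $Z$ by $O(1)$ w.o.p., so (7) holds on all of $\mathcal J\mathcal L$. Hence
$$\tfrac12A(\mathcal Jg)-Cx_m\le\Gamma_I(\mathcal Jg)-\Gamma_I(\Lambda)\le\tfrac32A(\mathcal Jg)+Cx_m\qquad(g\in\mathcal L).$$

Moreover $|\mathcal Jg-g|\le Cm^{-2/5}\omega^2$ on $\mathbb R$, so $A(\mathcal J\Lambda)\le Cm^{1/5}$. Therefore $\Gamma_I(\mathcal J\Lambda)$ is within $Cx_m$ of the minimum, and $\Lambda$ is admissible. Every admissible $g$ has $A(\mathcal Jg)\le Cm^{1/5}\log^4m$. We conclude by (7) and $\bar A(g)\le2\bar A(\mathcal Jg)+Cm^{1/5}$. □

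**Proof of Theorem 1, part 1.** The strong law of large numbers holds uniformly for a family that is continuous in a parameter from a compact metric space and has an integrable envelope [17, Example 19.8]. By (H0), this applies to $\Pi$ on $D\times\mathcal L^2$. It also applies to the contrast of the exploratory periods, which are i.i.d.

By Proposition 2 and the Borel–Cantelli lemma, almost surely $\Gamma_{I'}(\hat\Lambda_j)\le\Gamma_{I'}(\Lambda_j)$ for large $m$. Every limit point $g$ of $\hat\Lambda$ thus satisfies
$$\int_D\int\big[\omega^{-4}(g_j-\Lambda_j)^2\big](\delta_j+y)\,\nu_j(dy)\,d\delta=0 .$$
The inner integral is continuous in $\delta$, so it vanishes on $D$. Hence $\mathbb E\Pi(\delta,Y;g)=\pi(\delta)$ on $D$.

Since $\mathbb E\Pi$ is uniformly continuous on $D\times\mathcal L^2$, it follows that $\hat\pi\to\pi$ uniformly on $D$. So $\hat\delta$ approaches $\operatorname{argmax}_D\pi$. The same is true of $\delta_n$, because $|\delta_n-\hat\delta|\le r$ for $m<n\le2m$. Bounded convergence gives $R_n=o(n)$. □

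### A.3 Accuracy of the calibration

In A.3 and A.4 we assume (H1) and that $P$ is diffusive. Taking $F=1$ in (1) gives $|(\log\ell)'(y)|\le C(1+|y|)$. Hence
$$\frac{\ell_j(x)}{\ell_j(y)}\le Ce^{C|y|}\ \text{ for bounded }|x-y|,\qquad\frac{\ell_j(x)}{\ell_j(y)}=1+O(m^{-1/4})\ \text{ for }y\in\mathcal W,\ |x-y|\le2h.\tag{8}$$
We also have $\max_{k\le m}\mathcal E(Y^{(k)})\preceq1$. Finally, exponential weights can be inserted in our bounds: for $V\ge0$,
$$\mathsf PV\preceq m^{-a}\ \text{ and }\ \mathsf PV^2\preceq m^C\quad\Longrightarrow\quad\mathsf P[\mathcal EV]\preceq m^{-a}.\tag{9}$$
Indeed, $\mathsf P[\mathcal EV]\le m^\varepsilon\mathsf PV+(\mathsf PV^2)^{1/2}(\mathsf P[\mathcal E^2\mathbf 1_{\mathcal E>m^\varepsilon}])^{1/2}$. The same rule holds for $\nu_j$ with the weight $e^{C|y|}$.

#### A.3.1 Intensities, search region and gain

For $\delta\in D$ write $f_j=(\Lambda_j-\hat\Lambda_j)(\delta_j+\cdot)$ and
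$$\Delta_0=\sum_j\int_0^1|f_j(Y_t^j)|\,dt,\qquad\Delta_1=\sum_j\int_0^1|f_j'(Y_t^j)|\,dt.$$

**Proposition 3.** *We have*
$$\sup_{\delta\in D}\Big(\int f_j^2\ell_j+\mathsf P[\mathcal E\Delta_0^2]\Big)\preceq m^{-4/5},\qquad\sup_{\delta\in D}\mathsf P[\mathcal E\Delta_1^2]\preceq m^{-2/5}.$$
*Moreover, w.o.p., $|\hat\delta-\delta^*|\le r/2$ and $|\hat H-H|\le\epsilon_m$.*

*Proof.* Let $f=\Lambda_j-\hat\Lambda_j$. Proposition 2 and (8) give $\int f^2e^{-C|x|}\ell_j\preceq m^{-4/5}$. By (9), the same bound holds with any weight $e^{C|x|}$.

On an interval $J$ of length $m^{-1/5}$, the interpolation inequality reads
$$\int_Jf'^2\le Cm^{2/5}\int_Jf^2+Cm^{-2/5}\int_Jf''^2 .$$
Multiply by the supremum of $e^{C|x|}\ell_j$ on $J$, sum over a partition of $\mathbb R$, and use (8) and $|f''|\le2\omega$. This yields $\int f'^2e^{C|x|}\ell_j\preceq m^{-2/5}$. By (8), a shift by $\delta_j$ costs only an exponential weight. Jensen's inequality and (9) now give the first two claims.

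Given $\mathcal F_{m/2}$, the function $\hat\Lambda$ is fixed and $\mathsf P_m$ averages i.i.d. paths. Both $\Pi$ and its Lipschitz constant in $\delta$ are bounded by $\mathcal E$. The Marcinkiewicz–Zygmund inequality, on a grid of mesh $1/m$, gives $\sup_D|(\mathsf P_m-\mathsf P)\Pi(\delta,Y;\hat\Lambda)|\preceq m^{-1/2}$. Also $|\Pi(\delta,Y;\hat\Lambda)-\Pi(\delta,Y;\Lambda)|\le\mathcal E\Delta_0$.

Hence $\sup_D|\hat\pi-\pi|\preceq m^{-2/5}$, and (H1) gives $|\hat\delta-\delta^*|\preceq m^{-1/5}$. The claim on $\hat H$ follows because $\pi$ is $C^2$ and $r=1/\log m$. □

#### A.3.2 Weights

Define the smoothed weights $\bar s_j(y)=\mathbf 1_{\mathcal W}(y)\,\ell_j(y)^{-1}\int\varphi_y\,s_j\ell_j$.

**Proposition 4.** *The following assertions hold.*

1. *$\bar s_j\to s_j$ in $L^p(\nu_j)$ for every $p<\infty$.*
2. *The supremum of $|\hat s_j|$ on $D\times\mathbb R$, and its Lipschitz constant in $\delta$, are $\preceq m^{1/4}$.*
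3. *$\|\hat s_j(\delta^*,\cdot)-\bar s_j\|_{L^2(\nu_j)}\preceq m^{-3/28}$.*

*Proof.* We omit $j$.

1\. By (8) and Jensen's inequality, the operators $s\mapsto\bar s$ are bounded on $L^p(\nu)$, uniformly in $m$. They converge to the identity on continuous functions with compact support, which are dense.

2\. Let $O_y=h^{-1}\int_0^1(2-|Y_t-y|/h)_+\,dt$. Then $O_y\le2/h$ and $\int O_y\,dy=4$. By (8), $\mathsf PO_y\le C\ell(y)$ on $\mathcal W$.

Let $V_y$ be $O_y$, or $\int_0^1\varphi_y(Y_t)dt$, or a coordinate of $h\mathcal D(\delta^*,Y;\hat\Lambda)[\varphi_y]$. Then $|V_y|\le\mathcal EO_y$, and $V_y$ is $\mathcal Eh^{-2}$-Lipschitz in $y$. Condition on $\mathcal F_{m/2}$ and truncate at $\mathcal E\le m^\varepsilon$. This changes the mean by $O(m^{-p})$ for every $p$, and w.o.p. leaves the sample unchanged. The truncated variable is bounded by $2m^\varepsilon/h$ and has second moment at most $Cm^{2\varepsilon}\ell(y)/h$. Bernstein's inequality on a grid of mesh $m^{-2}$ gives, uniformly on $\mathcal W$,
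$$|(\mathsf P_m-\mathsf P)V_y|\preceq\sqrt{\ell(y)/(mh)}+1/(mh).$$
Since $1/(mh)=\rho\,m^{-1/28}\log m$, we get w.o.p.
$$|(\mathsf P_m-\mathsf P)V_y|\le\epsilon_m\sqrt{\rho(\ell(y)+\rho)}\qquad(y\in\mathcal W).\tag{10}$$
Together with (8), this gives on $\mathcal W$
$$\hat\ell+\rho\ge\frac{\ell+\rho}2,\qquad\mathsf P_mO_y\le C(\ell+\rho),\qquad|\hat\ell+\rho-\ell|\le Cm^{-1/4}\ell+2\sqrt{\rho(\ell+\rho)} .\tag{11}$$
The functional $\mathcal D(\delta,Y;\hat\Lambda)[\varphi_y]$ and its Lipschitz constant in $\delta$ are at most $\mathcal EO_y/h$. The second assertion follows from (11).

3\. By (2), $\bar s(y)\ell(y)=\mathsf P\mathcal D^*[\varphi_y]$ on $\mathcal W$. With $\hat{\mathcal D}=\mathcal D(\delta^*,Y;\hat\Lambda)$, we have there
$$\hat s(\delta^*,y)-\bar s(y)=\frac{(\mathsf P_m-\mathsf P)\hat{\mathcal D}[\varphi_y]}{\hat\ell+\rho}+\frac{\mathsf P(\hat{\mathcal D}-\mathcal D^*)[\varphi_y]}{\hat\ell+\rho}+\bar s\,\frac{\ell-\hat\ell-\rho}{\hat\ell+\rho}.$$
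We bound the squared $L^2(\nu)$ norm of each term, using $\int_{\mathcal W}\frac{\rho}{\ell+\rho}\,\ell\le2\rho\log m$.

By (10), the first contributes at most $Ch^{-2}\rho\log m\preceq m^{-3/14}$.

For the second, replacing $\Lambda$ by $\hat\Lambda$ changes $M$ by at most $\mathcal E\Delta_0$ and $T$ by at most $\mathcal E(\Delta_0+\Delta_1)$. So its numerator is at most $\mathsf P[\mathcal E\Delta O_y]$, where $\Delta=\Delta_0/h+\Delta_1$. By Cauchy–Schwarz, the square of this is at most $C\ell(y)\,\mathsf P[\mathcal E^2\Delta^2O_y]$. Integrating in $y$, the contribution is at most $C\,\mathsf P[\mathcal E^2\Delta^2]\preceq m^{-3/10}$.

By (11), Hölder's inequality and the first assertion, the third contributes at most $Cm^{-1/2}+C(\rho\log m)^{1/2}$. This is also $\preceq m^{-3/14}$. □

### A.4 Convergence rate of the stochastic algorithm

#### A.4.1 Bias and variance of the local gradient

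Let $\tilde N^{*j}$ be the compensated fills that the quotes $\delta^*$ would have received in period $n$, from the same price and Poisson measures. Put
$$\zeta_n=G^*(Y^{(n)})+\sum_j\int_0^1s_j(Y^j_t)\,d\tilde N^{*j}_t .$$
The $\zeta_n$ are i.i.d. and centered, with covariance $\Sigma$ and moments of all orders.

**Proposition 5.** *There is an event $\Omega_m\in\mathcal F_m$ of overwhelming probability on which $|\hat\delta-\delta^*|\le r/2$, $|\hat H-H|\le\epsilon_m$ and, for $m<n<2m$,*
$$|\mathbb E_{n-1}\hat G_n-\nabla\pi(\delta_n)|\le\epsilon_m\big(m^{-1/2}+|\delta_n-\delta^*|\big),\qquad\mathbb E_{n-1}|\hat G_n-\zeta_n|^2\le\epsilon_m\big(1+m|\delta_n-\delta^*|^2\big).$$

*Proof.* We use finitely many bounds from Propositions 3 and 4, all uniform in $\delta$. Let $\Omega_m$ be the event on which they hold with a sufficiently small fixed exponent $\varepsilon$. Write $\delta=\delta_n$ and $e=|\delta-\delta^*|\le2r$.

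*Bias.* The bias equals
$$\mathsf P\big[G(\delta,Y;\hat\Lambda)-G(\delta,Y;\Lambda)\big]+\sum_j\int\hat s_j(\delta,\cdot)f_j\ell_j .$$
Since $G$ is smooth in $\lambda$ and affine in $\lambda'$, Taylor's formula gives
$$G(\delta,Y;\hat\Lambda)-G(\delta,Y;\Lambda)=-\sum_j\mathcal D_j(\delta,Y;\Lambda)[f_j]+O\big(\mathcal E\Delta_0(\Delta_0+\Delta_1)\big).$$
The remainder has mean $\preceq m^{-3/5}$. Replacing $\mathcal D_j(\delta,Y;\Lambda)$ by $\mathcal D_j^*$ costs $e\,\mathsf P[\mathcal E(\Delta_0+\Delta_1)]\preceq e\,m^{-1/5}$. By (2), what remains is $\sum_j\int(\hat s_j(\delta,\cdot)-s_j)f_j\ell_j$. We split it into three parts. By Cauchy–Schwarz,
$$\Big|\int\big(\hat s_j(\delta,\cdot)-\hat s_j(\delta^*,\cdot)\big)f_j\ell_j\Big|\preceq e\,m^{1/4-2/5},\qquad\Big|\int\big(\hat s_j(\delta^*,\cdot)-\bar s_j\big)f_j\ell_j\Big|\preceq m^{-3/28-2/5}=m^{-71/140}.$$
For the last part, Fubini's theorem moves the smoothing onto $f_j$:
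$$\int(\bar s_j-s_j)f_j\ell_j=\int s_j\ell_j\,\big(\varphi_0*(f_j\mathbf 1_{\mathcal W})-f_j\big).$$
As $\varphi$ is even, the bracket is at most $Ce^{K|y|}(h^2+\mathbf 1_{|y|\ge\log m-1})$ in absolute value. This part is therefore $O(h^2)=o(m^{-1/2})$. The first bound follows.

*Variance.* We have
$$\hat G_n-\zeta_n=\big(G(\delta,Y;\hat\Lambda)-G^*\big)+\sum_j\Big(\int\hat s_jf_j\,dt+\int(\hat s_j-s_j)\,d\tilde N^j+\int s_j\,d(\tilde N^j-\tilde N^{*j})\Big),$$
with the integrands evaluated at $Y^j_t$. We bound the four conditional second moments.

- The first is at most $\mathsf P[\mathcal E(\Delta_0+\Delta_1+e)^2]\le\epsilon_m$.
- The second is at most $\sup|\hat s_j|^2\int f_j^2\ell_j\preceq m^{-3/10}$.
- The third is at most $C\int|\hat s_j(\delta,\cdot)-s_j|^2e^{K|y|}\ell_j$. By Proposition 4 and (9), this is at most $\epsilon_m+m^{3/4}e^2$.
- The fourth equals $\int|s_j|^2\,|\Lambda_j(\delta_j+\cdot)-\Lambda_j^*|\,\ell_j\le Ce\le\epsilon_m$. □

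#### A.4.2 Comparison with an empirical mean

**Proof of Theorem 1, part 2.** Let
$$z_n=\delta^*+\frac1{n-1}\sum_{k<n}H^{-1}\zeta_k,\qquad a_n=\mathbb E|\delta_n-z_n|^2 .$$
For every $p$, $\|z_n-\delta^*\|_{L^p}\le C_pn^{-1/2}$. We show that $na_n\to0$.

For $m<n<2m$, define $\eta_n$ by $\hat H^{-1}\hat G_n=-(\delta_n-\delta^*)+H^{-1}\zeta_n+\eta_n$. We have $\nabla\pi(\delta)=-H(\delta-\delta^*)+o(|\delta-\delta^*|)$. So Proposition 5 gives, on $\Omega_m$,
$$|\mathbb E_{n-1}\eta_n|\le\epsilon_m\big(m^{-1/2}+|\delta_n-\delta^*|\big),\qquad\mathbb E_{n-1}|\eta_n|^2\le\epsilon_m\big(1+m|\delta_n-\delta^*|^2\big).\tag{12}$$
Moreover
$$\delta_n+\tfrac1n\hat H^{-1}\hat G_n-z_{n+1}=\big(1-\tfrac1n\big)(\delta_n-z_n)+\tfrac1n\eta_n .\tag{13}$$

For $m<n\le2m$, let
$$E_n=\Omega_m\cap\{|z_k-\delta^*|\le r/2\text{ for }m<k\le n\}\in\mathcal F_{n-1},\qquad b_n=\mathbb E\big[|\delta_n-z_n|^2\mathbf 1_{E_n}\big].$$
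The event $E_{2m}$ has overwhelming probability, so $a_n\le b_n+O(m^{-2})$.

On $E_{n+1}$ we have $z_{n+1}\in D_m$, so the projection in (4) does not increase the distance to $z_{n+1}$. Thus $b_{n+1}$ is at most the second moment of (13) on $E_n$. Expand the square, and use (12) and $\mathbb E[|\delta_n-\delta^*|^2\mathbf 1_{E_n}]\le2b_n+C/m$. We obtain
$$b_{n+1}\le\Big(1-\frac1n\Big)^2b_n+\epsilon_m\Big(\frac{b_n}m+\frac1{m^2}\Big)\le\Big(1-\frac3{2n}\Big)b_n+\frac{\epsilon_m}{m^2}.\tag{14}$$
At the start of the stage, $b_{m+1}\le\mathbb E|\delta_m-z_{m+1}|^2\le(\sqrt{a_m}+C/m)^2$. Since $\prod_{m<n<2m}(1-\frac3{2n})\to2^{-3/2}$,
$$2m\,a_{2m}\le(2^{-1/2}+\epsilon_m)\,m\,a_m+\epsilon_m .$$
So $ma_m\to0$ along powers of two, and (14) then gives $na_n\to0$.

The central limit theorem for $z_n$ now transfers to $\delta_n$, and $n|\delta_n-\delta^*|^2$ is uniformly integrable. A second-order expansion of $\pi$ gives
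$$n\,\mathbb E[\pi(\delta^*)-\pi(\delta_n)]\to\tfrac12\operatorname{tr}(H^{-1}\Sigma).$$
We sum over $n$. The exploratory periods add $O(\sqrt{\log n})$. □

### A.5 Lower bounds

#### A.5.1 The van Trees inequality

Assume (H1), fix a family (5), and let $\pi_\vartheta$ be its target function. It is jointly $C^2$ in $(\vartheta,\delta)$. By compactness and the implicit function theorem, (H1) holds for small $\vartheta$, with a maximizer $\delta^\vartheta$ that is $C^1$ in $\vartheta$. The loss $L_\vartheta(d)=\pi_\vartheta(\delta^\vartheta)-\pi_\vartheta(d)$ is at least $c|d-\delta^\vartheta|^2$ on $D$. The Jacobian of $\delta^\vartheta$ at $0$ is $H^{-1}J$, where
$$J=\mathbb E[G^*\phi^\top]+\sum_j\mathbb E\,\mathcal D_j^*[\Lambda_j^*\chi_j^\top]\tag{15}$$
and $\mathcal D_j^*$ acts column by column.

Fix a strategy. Let $\mathsf L_n(\vartheta)$ be the likelihood ratio of the first $n$ periods with respect to $\vartheta=0$. A period with quotes $d$ contributes the score
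$$\frac{\phi(Y)}{1+\vartheta\cdot\phi(Y)}+\sum_j\int_0^1\frac{\chi_j}{1+\vartheta\cdot\chi_j}(d_j-\delta_j^*+Y^j_t)\,d\tilde N^j_t,$$
where the fills are compensated under $\vartheta$. These scores are martingale differences. Their conditional covariance $I(\vartheta,d)$ is bounded and continuous, and
$$I(0,\delta^*)=\mathbb E[\phi\phi^\top]+\sum_j\int\chi_j\chi_j^\top\Lambda_j^*\,d\nu_j .\tag{16}$$
The number of fills in the support of $\chi_j$ is dominated by a Poisson variable. So $\sup_\vartheta\mathsf L_n(\vartheta)$ is integrable, and $R_n(\vartheta)$ is continuous.

Let $\varpi$ be a prior density which is the square of a smooth function, supported in a small ball around $0$. A bar denotes averaging over this prior as well. Let $\mathsf S=\nabla_\vartheta\log(\varpi\mathsf L_n)$. For any bounded $\mathbb R^2$-valued statistic $\hat d$ of the first $n$ periods and the randomization, integration by parts in $\vartheta$ gives
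$$\bar{\mathbb E}[(\hat d-\delta^\vartheta)\cdot\mathsf S]=\bar{\mathbb E}\operatorname{div}\delta^\vartheta .$$
Write $|x|_H^2=x^\top Hx$. By Cauchy–Schwarz,
$$\bar{\mathbb E}|\hat d-\delta^\vartheta|_H^2\ge\frac{(\bar{\mathbb E}\operatorname{div}\delta^\vartheta)^2}{\sum_{k\le n}\bar{\mathbb E}\operatorname{tr}\big(H^{-1}I(\vartheta,d_k)\big)+I_\varpi},\qquad I_\varpi=\int\frac{|\nabla\varpi|^2_{H^{-1}}}{\varpi}<\infty .\tag{17}$$

#### A.5.2 Diffusive prices

**Proof of Theorem 2.** *Part 1.* We prove this for any family (5), on a small enough ball. Hypotheses (H0), with envelope $2\omega$, and (H1) hold for small $\vartheta$. Put $F_\vartheta=1+\vartheta\cdot\phi$. Under $P_\vartheta$ the occupation measure has a density $\ell^\vartheta$ with $|\ell^\vartheta/\ell-1|\le C|\vartheta|$. By (1), its distributional derivative is the locally bounded function $-S_{F_\vartheta}\ell$, so it is continuous. Thus $P_\vartheta$ is diffusive, with $S_F$ replaced by $S_{FF_\vartheta}\ell/\ell^\vartheta$.

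Let a superscript $\vartheta$ denote evaluation at $(\delta^\vartheta,\Lambda^\vartheta)$. The weights of the model are
$$s_j^\vartheta=\Big(\mathbb E[F_\vartheta T_j^\vartheta\mid Y_\xi^j=\cdot\,]+S^j_{F_\vartheta M_j^\vartheta}\,e_j\Big)\,\ell_j/\ell_j^\vartheta .$$
Since $|\Lambda_j''|\le\omega$ and $|\delta^\vartheta-\delta^*|\le C|\vartheta|$, we have, for large $c$,
$$|G^\vartheta-G^*|+|T_j^\vartheta-T_j^*|\le|\vartheta|\,\mathcal E,\qquad\|F_\vartheta M_j^\vartheta-M_j^*\|_c\le C|\vartheta| .$$
As $S_F$ is linear in $F$, (1) gives $s_j^\vartheta\to s_j$ in $L^4(\nu_j)$. So the constant (3) is continuous at $\vartheta=0$.

*Part 2.* We may assume $\mathcal R^*>\varepsilon$. Approximate $G^*$ in $L^2(P)$ by a bounded Lipschitz centered $\phi$, obtained by cutting off large $\|Y\|$ and recentering. Approximate $s_j$ in $L^2(\Lambda_j^*\nu_j)$ by $\chi_j$. By (2), (15) and (16), both $J$ and $I(0,\delta^*)$ can be made arbitrarily close to $\Sigma$. Given a small $\eta>0$, we can thus choose the family and $\mathcal B$ so that, on $\mathcal B\times D$,
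$$\operatorname{div}\delta^\vartheta\ge2\mathcal R^*-\eta,\qquad\operatorname{tr}\big(H^{-1}I(\vartheta,d)\big)\le2\mathcal R^*+\eta+CL_\vartheta(d).$$
The second bound holds by continuity near $\delta^*$, and elsewhere because $L_\vartheta$ is bounded below.

Shrinking $\mathcal B$, there is a ball around $\delta^*$, containing every $\delta^\vartheta$, on which $-\nabla^2\pi_\vartheta\ge(1-\eta)H$ and outside which $L_\vartheta\ge c_0>0$. Let $\hat d_k$ be the $|\cdot|_H$-projection of $d_k$ on $\{|x-\delta^*|_H^2\le c_0/2\}$. Shrinking $\mathcal B$ again, this set contains every $\delta^\vartheta$. Whether or not $d_k$ lies in the ball,
$$L_\vartheta(d_k)\ge\tfrac{1-\eta}2\,|\hat d_k-\delta^\vartheta|_H^2 .$$
Hence (17) gives
$$\bar R_{k+1}-\bar R_k\ge\frac{1-\eta}2\cdot\frac{(2\mathcal R^*-\eta)^2}{k(2\mathcal R^*+\eta)+C\bar R_k+I_\varpi}.$$

Let $n$ be large. Either $\bar R_n\ge\mathcal R^*\log n$, or $C\bar R_k+I_\varpi\le\eta k$ for all $\log^2n\le k<n$. In the second case we sum over these $k$. For $\eta$ small enough, we find
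$$\liminf_n\frac{\bar R_n}{\log n}\ge\frac{(1-\eta)(2\mathcal R^*-\eta)^2}{4(\mathcal R^*+\eta)}>\mathcal R^*-\varepsilon .\tag{18}$$
This holds for every prior as above supported in $\mathcal B$, and we take one supported in $\mathcal B'$.

*Part 3.* The sets $\{\vartheta\in\mathcal B:R_n(\vartheta)\le(\mathcal R^*-\varepsilon)\log n\text{ for all }n\ge n_0\}$ are closed in $\mathcal B$. By (18) they have empty interior. By Baire's theorem, the complement of their union is dense. □

#### A.5.3 Prices on a grid

**Proof of Theorem 3.** Choose $j$ with $\mathbb E\lambda_j^*>0$, and let $w_y=\mathbb E[M_j^*\int_0^1\mathbf 1_{\{Y_t^j=y\}}dt]$. The first-order condition reads
$$\mathbb E\lambda_j^*+\sum_{y\in\tau\mathbb Z}w_y\,\Lambda_j'(\delta_j^*+y)=0 .$$
So some $y_0$ has $w_{y_0}\Lambda_j'(\delta_j^*+y_0)\ne0$. As $\Lambda_j\ge0$, this forces $\Lambda_j^*(y_0)>0$.

Take $\chi\in C_c^\infty$ supported in $(y_0-\tau,y_0+\tau)$, with $\chi(y_0)=0$ and $\chi'(y_0)=1$. Put $\chi_j=\chi e_j$, and leave the other side and the price law unperturbed. By (15), $J=w_{y_0}\Lambda_j^*(y_0)\,e_je_j^\top$. So $\operatorname{div}\delta^\vartheta$ has constant sign and is bounded away from zero near $0$. Since $\chi$ vanishes on the grid,
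$$\operatorname{tr}\big(H^{-1}I(\vartheta,d)\big)\le C|d-\delta^*|^2\le C\big(L_\vartheta(d)+|\vartheta|^2\big).$$
Rescale a fixed prior to the ball of radius $n^{-1/4}$, so that $I_\varpi\le C\sqrt n$. Apply (17) to each of $d_1,\dots,d_n$ and sum. This gives $\bar R_n\ge cn/(\bar R_n+\sqrt n)$, and hence $\bar R_n\ge c'\sqrt n$. □
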